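# One survivor per bucket: a short proof for parameter sharing vs. pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector can be compressed by discarding coordinates (pruning) or by adding them together with random signs (parameter sharing). Desai and Shrivastava (2023) computed the variances of the resulting inner product and norm estimates. They proved that sharing has the smaller variance on average over data, strictly so unless all coordinates have the same scale, and applied this to linear models. We give a simpler proof of the full result. We realize random pruning as keeping one random survivor from each bucket of the sharing map. Both variances then become sums over the same colliding pairs, and on each pair their expected difference is a square. The same construction gives the linear model residual for both methods by one application of Pythagoras' theorem.

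## 1 Introduction

Two basic ways to fit $n$ numbers into $m<n$ memory cells are to keep only $m$ of them, or to let several of them share each cell. This raises the question: *with equal memory and no knowledge of the data, which choice distorts inner products less?* The main theoretical result of Desai and Shrivastava (2023), henceforth DS, answers it for random pruning and their sharing scheme STABLE-RPS. It is their Theorem 4, with variants in their Theorems 6 and 7 and an application to linear models in their Theorem 5.

The proof in DS is elementary, but it treats the two methods as unrelated. It expands one second moment using joint inclusion probabilities, and the other as a fourfold sum with four surviving index patterns. The resulting expressions have different shapes, and an AM–GM estimate is needed to compare them. The regression problem is then solved separately for each method. We know of no other proof of the comparison.

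We use the same buckets for both methods. Two coordinates $i,j$ in a common bucket then contribute

$$
(x_iy_i-x_jy_j)^2 \ \text{ under pruning},\qquad (x_iy_j+x_jy_i)^2\ \text{ under sharing}
$$

to the variance. For independent centered data with scales $\sigma_i$, these have means $\sigma_i^4+\sigma_j^4$ and $2\sigma_i^2\sigma_j^2$. Their difference is $(\sigma_i^2-\sigma_j^2)^2$.

Our contributions are as follows.

- We prove the whole variance theorem: unbiasedness, both exact variances, both comparisons and the equality case. The proof is Section 3 together with Appendix A, and it invokes no earlier result. The inequality and the equality case are read off from one identity.
- We prove the residual formula for linear models once, for both methods (Appendix B).
- We add two short extensions, which the main proof does not use. One removes the preliminary permutation assumed by DS. The other replaces variance by an arbitrary convex function (Appendix C).

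## 2 Background

Throughout, $[n]=\{0,\dots,n-1\}$ and $n=km$ for an integer $k\ge2$. For $k=1$ both methods are exact, so this case has to be excluded from the equality clause of the theorem.

### 2.1 Parameter sharing and STABLE-RPS

Summing coordinates with random signs inside hash buckets is the CountSketch of Charikar et al. (2004). It was used for features by Weinberger et al. (2009), and for model weights by Chen et al. (2015) and Desai et al. (2023). STABLE-RPS uses the map

$$
h_u(i)=\big(u(\lfloor i/m\rfloor)+i\big)\bmod m ,
$$

where the offsets $u(0),\dots,u(k-1)$ are independent and uniform in $[m]$. Each of the $k$ consecutive blocks of length $m$ is mapped bijectively onto $[m]$. Hence $h_u$ is *balanced*: every bucket has exactly $k$ elements.

As in Appendix B of DS, the coordinates are first shuffled. Thus the map is $h=h_u\circ\pi$, for an independent uniform permutation $\pi$. Write $B_b=h^{-1}(b)$, and let $g_i$ be independent uniform signs, independent of $h$. The estimate of $\langle x,y\rangle$ is

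$$
T_{\rm share}=\sum_{b\in[m]}\Big(\sum_{i\in B_b}g_ix_i\Big)\Big(\sum_{i\in B_b}g_iy_i\Big).
$$

Its variance for shuffled, equal-sized buckets also appears in Li and Li (2023, Section 3.1).

### 2.2 Pruning and sampling methods

Random pruning keeps a uniform $m$-element subset $S\subseteq[n]$ and uses the estimate

$$
T_{\rm prune}=k\sum_{i\in S}x_iy_i .
$$

This is sampling without replacement, whose variance is classical. Writing that variance as a sum over pairs goes back to Sen (1953) and Yates and Grundy (1953). Bar and Giryes (2023) also analyze pruning as a sampling sketch.

Our ingredients are known. Splitting a population into random groups and drawing one unit from each is the design of Rao, Hartley and Cochran (1962). Within one bucket, our two estimates are the unit-vector and random-sign trace estimators for the corresponding block of $xy^\top$ (Hutchinson, 1989; Avron and Toledo, 2011; Roosta-Khorasani and Ascher, 2015). What we add is the use of the hash buckets as the sampling groups, so that the comparison of DS holds pair by pair.

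## 3 Pruning on the buckets of STABLE-RPS

**Construction:** Given $h$, choose one *survivor* uniformly from each bucket, independently across buckets. Write $i\sim j$ if $i\ne j$ and $h(i)=h(j)$. Sums over $i\sim j$ run over unordered pairs.

The law of $h$ is unchanged by relabeling $[n]$. This has two consequences.

1. The set of survivors has size $m$ and a permutation-invariant law. It is therefore a uniform $m$-subset, and we take it to be $S$.
2. Each index has exactly $k-1$ bucket-mates, and the other $n-1$ indices are equally likely to be among them. So every pair collides with probability
$$
p=\frac{k-1}{n-1}>0 .
$$

**A common form:** Both estimates can now be written as $\langle\hat x,\hat y\rangle$, where

$$
\hat x_b=\sum_{i\in B_b}w_ix_i,\qquad
w_i=\begin{cases}\sqrt k\,\mathbf 1(i\in S)&\text{for pruning},\\ g_i&\text{for sharing}.\end{cases}\tag{1}
$$

In both cases $\sum_{i\in B_b}w_i^2=k$ for every bucket.

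## 4 Pruning vs. parameter sharing

**Data compression:** Let $V_{\rm prune}(x,y)$ and $V_{\rm share}(x,y)$ be the variances of the two estimates for fixed $x,y$. Let $\mathbf E_{\mathcal D}$ denote expectation over data drawn independently of the compression.

**Theorem 1** (DS, Theorems 4, 6 and 7, with the gap made explicit).

*(a) For all $x,y\in\mathbb R^n$, both estimates have mean $\langle x,y\rangle$, and*

$$
V_{\rm prune}(x,y)=p\sum_{i<j}(x_iy_i-x_jy_j)^2,\qquad
V_{\rm share}(x,y)=p\sum_{i<j}(x_iy_j+x_jy_i)^2 .
$$

*(b) Suppose the $2n$ variables $x_i,y_i$ are independent and centered, with $\mathbf E x_i^2=\mathbf E y_i^2=\sigma_i^2$. Then*

$$
\mathbf E_{\mathcal D}V_{\rm prune}(x,y)-\mathbf E_{\mathcal D}V_{\rm share}(x,y)=p\sum_{i<j}(\sigma_i^2-\sigma_j^2)^2 .
$$

*(c) Suppose the $x_i\sim\mathcal N(0,\sigma_i^2)$ are independent. Then*

$$
\mathbf E_{\mathcal D}V_{\rm prune}(x,x)-\mathbf E_{\mathcal D}V_{\rm share}(x,x)=3p\sum_{i<j}(\sigma_i^2-\sigma_j^2)^2 .
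$$

*In (b) and (c), the expected variance of sharing is therefore at most that of pruning, with equality if and only if all $\sigma_i$ are equal.*

The proof is in Appendix A.

**Interpretation:** Sharing gains over pruning on each colliding pair whose scales differ. Since $p=\frac{n-m}{m(n-1)}$, expanding the squares in (a) gives the formulas in the form stated by DS:

$$
V_{\rm prune}=\Big(\frac nm-1\Big)\sum_i x_i^2y_i^2-p\sum_{i\ne j}x_iy_ix_jy_j,\qquad
V_{\rm share}=p\sum_{i\ne j}\big(x_i^2y_j^2+x_iy_ix_jy_j\big).
$$

Their formulas for norms are the case $y=x$.

**Model compression:** Let $X_0,\dots,X_{n-1}$ be uncorrelated features with common standard deviation $\sigma_X>0$. Let the target $Y$ have standard deviation $\sigma_Y>0$ and correlation $\rho_i$ with $X_i$. Define

$$
\mathrm{Res}=\min_{\theta\in\mathbb R^n}\operatorname{Var}\Big(Y-\sum_i\theta_iX_i\Big).
$$

Define $\mathrm{Res}_{\rm comp}$ as the same minimum over the compressed weights $\theta_i=w_i\psi_{h(i)}$, $\psi\in\mathbb R^m$. For pruning, these are exactly the vectors supported on $S$.

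**Theorem 2** (DS, Theorem 5). *For either method and every realization of the compression,*

$$
\mathrm{Res}=\sigma_Y^2\big(1-\|\rho\|^2\big),\qquad
\mathrm{Res}_{\rm comp}=\sigma_Y^2\Big(1-\frac1k\|\hat\rho\|^2\Big).
$$

*Hence, whenever $\mathrm{Res}>0$,*

$$
\frac{\mathrm{Res}_{\rm comp}-\mathrm{Res}}{\mathrm{Res}}=\frac{\|\rho\|^2-\frac1k\|\hat\rho\|^2}{1-\|\rho\|^2}.
$$

The proof is in Appendix B.

**Interpretation:** By unbiasedness, both methods have the same mean residual, $\sigma_Y^2(1-\|\rho\|^2/k)$. They differ in the variance of the residual, which is $\sigma_Y^4V(\rho,\rho)/k^2$. Theorem 1(a) gives

$$
V_{\rm prune}(\rho,\rho)-V_{\rm share}(\rho,\rho)=p\Big((n+2)\sum_i\rho_i^4-3\|\rho\|^4\Big).
$$

So sharing has the less variable residual exactly when $\sum_i\rho_i^4>\frac{3}{n+2}\|\rho\|^4$.

## 5 Discussion and Conclusion

Once pruning is carried out inside the hash buckets, comparing it with parameter sharing is a calculation on two coordinates. The argument uses only that the buckets have equal size and that the law of $h$ is symmetric. It therefore applies to any balanced map preceded by a shuffle. Like the theorem of DS, it concerns uninformed pruning, and it makes no claim about informed pruning or about training nonlinear networks.

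## A Theory: Inner products and norms (proof of Theorem 1)

Fix $x,y$ and condition on $h$.

### A.1 Pruning

Put $z_i=x_iy_i$. A bucket $B$ contributes $kz_J$, with $J$ uniform in $B$. This has mean $\sum_{i\in B}z_i$. If $J'$ is an independent copy of $J$, its variance is

$$
\tfrac12\mathbf E(kz_J-kz_{J'})^2=\sum_{\{i,j\}\subseteq B}(z_i-z_j)^2 .
$$

The buckets contribute independently, so

$$
\mathbf E[T_{\rm prune}\mid h]=\langle x,y\rangle,\qquad
\operatorname{Var}(T_{\rm prune}\mid h)=\sum_{i\sim j}(x_iy_i-x_jy_j)^2. \tag{2}
$$

### A.2 Parameter sharing

Multiplying out gives

$$
T_{\rm share}=\langle x,y\rangle+\sum_{i\sim j}g_ig_j\,(x_iy_j+x_jy_i).
$$

The variables $g_ig_j$ are centered and have square $1$. They are orthogonal, because the product of two different ones contains some sign exactly once. So

$$
\mathbf E[T_{\rm share}\mid h]=\langle x,y\rangle,\qquad
\operatorname{Var}(T_{\rm share}\mid h)=\sum_{i\sim j}(x_iy_j+x_jy_i)^2. \tag{3}
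$$

### A.3 Comparison

The conditional means do not depend on $h$, so each variance is the average of the conditional variance. Each pair occurs in (2) and (3) with probability $p$. This proves (a).

Now average the term of one pair $i\ne j$ over the data. Use independence, and $\mathbf Ex_i^4=3\sigma_i^4$ in case (c):

| Case | $\mathbf E_{\mathcal D}(x_iy_i-x_jy_j)^2$ | $\mathbf E_{\mathcal D}(x_iy_j+x_jy_i)^2$ | Difference |
|---|---|---|---|
| (b) | $\sigma_i^4+\sigma_j^4$ | $2\sigma_i^2\sigma_j^2$ | $(\sigma_i^2-\sigma_j^2)^2$ |
| (c), $y=x$ | $3\sigma_i^4+3\sigma_j^4-2\sigma_i^2\sigma_j^2$ | $4\sigma_i^2\sigma_j^2$ | $3(\sigma_i^2-\sigma_j^2)^2$ |

Summing over pairs proves (b) and (c). Since $p>0$, the gap is zero exactly when all $\sigma_i$ agree. ∎

## B Theory: Linear models (proof of Theorem 2)

Center all variables and scale them to unit variance, which divides both residuals by $\sigma_Y^2$. The $X_i$ are then orthonormal in $L^2$, and $\mathbf E[YX_i]=\rho_i$. The compressed predictors form the span of

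$$
U_b=\frac1{\sqrt k}\sum_{i\in B_b}w_iX_i,\qquad b\in[m].
$$

The $U_b$ are orthonormal, since the buckets are disjoint and $\sum_{i\in B_b}w_i^2=k$. By (1), $\mathbf E[YU_b]=\hat\rho_b/\sqrt k$. By Pythagoras' theorem, the squared distance from $Y$ to the span of the $X_i$ is $1-\|\rho\|^2$, and to the span of the $U_b$ it is $1-\|\hat\rho\|^2/k$. ∎

## C Theory: Two extensions

### C.1 Without the shuffle

The sharing formula in Theorem 1(a) needs the permutation. For example, under $h_u$ alone, a vector supported in one block has its norm preserved exactly. The comparison does not need it.

**Proposition 3.** *Let sharing use $h_u$ with no permutation. In settings (b) and (c), its expected variance is still at most that of random pruning, with equality if and only if all $\sigma_i$ are equal.*

*Proof.* Put $s_i=\sigma_i^2$ and $Q=(k-1)\sum_is_i^2$. Let $c=1$ in (b) and $c=2$ in (c). Equation (3) holds for any fixed map, and each index has $k-1$ bucket-mates. So given $h_u$, the table shows that sharing has expected variance

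$$
c\sum_{i\sim j}2s_is_j=cQ-c\sum_{i\sim j}(s_i-s_j)^2 .
$$

By Theorem 1(a) and the table, pruning has expected variance

$$
cQ+(c-1)\,p\sum_{i<j}(s_i-s_j)^2 .
$$

This gives the inequality, with equality when all $s_i$ agree. Conversely, indices in different blocks collide with probability $1/m$, so equality forces $s_i=s_j$ for all such pairs. There are at least two blocks, so all $s_i$ agree. ∎

### C.2 Convex functions

The coupling also gives the Gaussian inequality without any variance formula. Combining a coupling with Jensen's inequality in this way follows Hoeffding (1963).

**Proposition 4.** *In setting (b) with Gaussian data, or in setting (c) with $y=x$, every convex $\varphi:\mathbb R\to\mathbb R$ satisfies*

$$
\mathbf E\,\varphi(T_{\rm share})\le\mathbf E\,\varphi(T_{\rm prune}),
$$

*where the expectations are over both the data and the compression and may be $+\infty$.*

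*Proof.* Given $h$ and $w$, the $\hat x_b$ are independent centered Gaussians with variances $v_b=\sum_{i\in B_b}w_i^2\sigma_i^2$. So either estimate has the law of $\sum_bv_bZ_bZ_b'$, where $Z,Z'$ are standard Gaussian vectors independent of $(h,w)$. Here $Z'$ is independent of $Z$ in (b), and $Z'=Z$ in (c).

For sharing, $w_i^2=1$. For pruning, $\mathbf E[w_i^2\mid h]=1$. Hence $v_b^{\rm share}=\mathbf E[v_b^{\rm prune}\mid h]$, and Jensen's inequality conditional on $h,Z,Z'$ finishes the proof. ∎

By unbiasedness, $\mathbf E_{\mathcal D}V=\mathbf ET^2-\mathbf E_{\mathcal D}\langle x,y\rangle^2$ for both methods. So $\varphi(t)=t^2$ recovers the variance inequality for Gaussian data.
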